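\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithmic,algorithm,times}

\newcommand{\A}{\mathbf{A}} \newcommand{\B}{\mathbf{B}} \newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}} \newcommand{\E}{\mathbf{E}} \newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}} \newcommand{\HH}{\mathbf{H}} \newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}} \newcommand{\K}{\mathbf{K}} \newcommand{\LL}{\mathbf{L}}
\newcommand{\OO}{\mathbf{O}} \newcommand{\PP}{\mathbf{P}} \newcommand{\Q}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}} \renewcommand{\SS}{\mathbf{S}} \newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}} \newcommand{\V}{\mathbf{V}} \newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}} \newcommand{\Y}{\mathbf{Y}} \newcommand{\Z}{\mathbf{Z}}
\newcommand{\f}{\mathbf{f}} \newcommand{\g}{\mathbf{g}} \newcommand{\uu}{\mathbf{u}}
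\newcommand{\vv}{\mathbf{v}} \newcommand{\w}{\mathbf{w}} \newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}} \newcommand{\0}{\mathbf{0}} \newcommand{\1}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}} \newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}} \newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}} \newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bbR}{\mathbb{R}} \newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{On Rank Selection in Approximate Kernel Canonical Correlation Analysis:\\
All Pairs of Ranks in Nearly the Time of One}
\author{Claude}
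\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel canonical correlation analysis (KCCA) with the Nystr\"om approximation has one rank for each view. With $M$ ordered landmarks per view there are $M^2$ models to choose from, each defined by its own singular value decomposition. We show that all canonical correlations of all these models can be computed to accuracy $\epsilon$ in $M^3\,\mathrm{polylog}(M/\epsilon)$ arithmetic operations, after the preprocessing needed for the largest model. Up to logarithmic factors, this is both the size of the output and the cost of one classical decomposition. Rank-one updating takes order $M^4$. The top $L$ correlations of all models cost $(M^\omega+M^2L)\,\mathrm{polylog}(M/\epsilon)$, where $\omega$ is a matrix multiplication exponent. The algorithm is deterministic and needs no spectral gap or decay. It also yields the validation statistics of every canonical pair whose singular value is isolated. We show that the problem is at least as hard as multiplying $0/1$ matrices, and that the top correlation can oscillate as landmarks are added.
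\end{abstract}

\section{Introduction}
\label{s:intro}

Kernel canonical correlation analysis (KCCA) looks for nonlinear functions of two views of the data that are as correlated as possible. It carries the method of \citet{Hotelling36} over to reproducing kernel Hilbert spaces, and is a standard tool for learning multi-view features and measuring dependence.

Let $(\x_1,\y_1),\dots,(\x_N,\y_N)$ be the training pairs, let $\K_1,\K_2\in\bbR^{N\times N}$ be the kernel matrices of the two views, and let $\lambda_1,\lambda_2>0$ be regularization parameters. A bar denotes centering: $\overline{\K}=\HH\K\HH$ with $\HH=\I-\frac1N\1\1^\top$. In the formulation of \citet{BachJordan02}, the canonical correlations are the singular values of
\begin{gather*}
(\overline{\K}_1+N\lambda_1\I)^{-1}\overline{\K}_1\,\overline{\K}_2(\overline{\K}_2+N\lambda_2\I)^{-1}.
\end{gather*}

For large $N$ one replaces the kernel matrices by Nystr\"om approximations \citep{WilliamsSeeger01}. Following \citet{Wang16}, we call the result NKCCA. For each view $v\in\{1,2\}$, fix an ordered list of $M\le N$ landmarks from the training set. Let $\C_v\in\bbR^{N\times M}$ hold the corresponding columns of $\K_v$, and let $\W_v\in\bbR^{M\times M}$ be the corresponding principal submatrix.\footnote{We take $\W_v$ to be nonsingular. A landmark whose feature vector lies in the span of the earlier ones does not change the approximation and can be skipped.} Write $\C_v(i)$ for the first $i$ columns of $\C_v$ and $\W_v(i)$ for the leading $i\times i$ block of $\W_v$. The first $i$ landmarks give
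\begin{gather*}
\LL_v(i)=\C_v(i)\W_v(i)^{-1}\C_v(i)^\top,\qquad
\PP_v(i)=\overline{\LL}_v(i)\left(\overline{\LL}_v(i)+N\lambda_v\I\right)^{-1}.
\end{gather*}
The $\ell$-th canonical correlation at ranks $(i,j)$ is the $\ell$-th largest singular value
\begin{gather}\label{e:table}
\rho_\ell(i,j)=\sigma_\ell\left(\T(i,j)\right),\qquad \T(i,j)=\PP_1(i)\PP_2(j).
\end{gather}
If $\balpha'$ is the associated unit left singular vector and $\mathbf{k}(\x)\in\bbR^N$ lists the kernel values between $\x$ and the training inputs, then the view 1 projection of \citet{Wang16} is, up to an additive constant,
\begin{gather}\label{e:mapping}
f(\x)=\sqrt N\,\mathbf{k}(\x)^\top\HH\left(\overline{\LL}_1(i)+N\lambda_1\I\right)^{-1}\balpha'.
\end{gather}

Good ranks are not known in advance. \citet[Sec.~2.2]{Wang16} therefore increases them gradually and checks the solutions on validation data. His algorithm shares Cholesky and QR factorizations between ranks, at a total cost of $\calO(NM^2)$, but performs a new singular value decomposition (SVD), of cost $\calO(M^3)$, at every pair of ranks it examines. His experiments use a few points of the diagonal $i=j$. The two views may need very different ranks, however, and there are $M^2$ pairs. We ask how much more it costs to examine all of them than to examine one.

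\paragraph{Our contributions}
First, we show that the extra cost is only a polylogarithmic factor over one classical solve (Theorem~\ref{thm:main} and Table~\ref{t:cost}). The method recursively subdivides the cube of triples $(i,j,\ell)$, treating the index of the singular value as a third coordinate. Its basis is that a subcube of side $k$ can be represented by matrices of dimension $\calO(k\log^2(1/\epsilon))$, wherever it lies in the spectrum and however the singular values cluster. Second, we compute validation variances and covariances for all triples at essentially the same cost (Theorem~\ref{thm:validation}), so that both ranks and the projection dimension can be tuned exhaustively. Third, we show that the top correlations alone encode a matrix product, and we determine up to a factor of two how far they can be from monotone along a path of ranks (Section~\ref{s:examples}).

\begin{table}[t]
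\centering
\caption{Arithmetic operations after the common preprocessing, omitting factors polylogarithmic in $M/\epsilon$.}
\label{t:cost}
\begin{tabular}{|l||c|c|c|}\hline
 & one path, all $\ell$ & all $(i,j)$, $\ell=1$ & all $(i,j)$, all $\ell$\\ \hline
one SVD per pair \citep{Wang16} & $M^4$ & $M^5$ & $M^5$\\ \hline
fast rank-one updates \citep{GuEisenstat95} & $M^3$ & $M^4$ & $M^4$\\ \hline
Theorem~\ref{thm:main} & $M^\omega$ & $M^\omega$ & $M^3$\\ \hline
\end{tabular}
\end{table}

\section{Rank selection in KCCA}
\label{s:algorithm}

\paragraph{Notations}
We write $\norm{\cdot}$ for the spectral norm, $\theta_\ell(\A)$ for the $\ell$-th largest eigenvalue of a symmetric matrix, $\preceq$ for the semidefinite order, and $[\A;\B]$ for vertical stacking. The diagonal matrix $\J_i$ has $i$ ones followed by zeros, and $\J_{ij}=\diag(\J_i,\J_j)$ has two blocks of equal size. Sizes will be clear from context. We count exact real arithmetic operations, including comparisons and square roots. Fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $\calO(n^\omega)$ operations; classical multiplication has $\omega=3$. The symbol $\tO$ hides factors polylogarithmic in the dimensions and the inverse accuracy.

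We use the following known results on dense linear algebra.

\begin{lem}\label{lem:dense}
\emph{(a) \citep{Demmel07}} A factorization $\Q\U$ of an $n\times m$ matrix, where $n\ge m$ and $\Q\in\bbR^{n\times m}$ has orthonormal columns, takes $\tO(nm^{\omega-1})$ operations. Cholesky factorization and triangular inversion in dimension $m$ take $\tO(m^\omega)$.

\emph{(b) \citep{Sobczyk25}} Given a symmetric $\A\in\bbR^{n\times n}$ with $\norm\A\le1$ and $\tau\in(0,1)$, one can deterministically compute an orthogonal $\OO$ and a diagonal $\D$ with $\norm{\A-\OO\D\OO^\top}\le\tau$ in $\tO(n^\omega)$ operations.\footnote{The cited algorithm returns a factor that is orthogonal up to the requested accuracy. Run it with accuracy $\tau/\mathrm{poly}(n)$ and orthonormalize that factor by a QR factorization with positive diagonal.}
\end{lem}

The next lemma is our main tool, and is proved in Appendix~\ref{s:proof}. It provides a single small subspace that preserves a window of consecutive eigenvalues under every perturbation with a given column space.

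\begin{lem}\label{lem:window}
Let $\A\in\bbR^{n\times n}$ be symmetric with $\norm\A\le1$, let $\X\in\bbR^{n\times w}$, let $1\le a\le b\le n$, and let $\eta\in(0,1)$. In $\tO((n+w)^\omega)$ operations one can compute a matrix $\Q\in\bbR^{n\times n'}$ with orthonormal columns and an integer $s\ge0$ such that
\begin{gather*}
n'\le b-a+1+\calO\left(w\log^2(2/\eta)\right),\qquad 1\le a-s\le b-s\le n',
\end{gather*}
and, for every symmetric $\E\in\bbR^{w\times w}$ and every $a\le\ell\le b$,
\begin{gather*}
\abs{\theta_\ell\left(\A+\X\E\X^\top\right)-\theta_{\ell-s}\left(\Q^\top(\A+\X\E\X^\top)\Q\right)}\le\eta .
\end{gather*}
\end{lem}

\paragraph{Remark} Projection onto a subspace can in general create spurious eigenvalues in the interior of the spectrum. Here the eigenvalues in the window keep their numbering, up to a shift $s$ that does not depend on $\E$. This is what allows the lemma to be applied recursively.

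\subsection{NKCCA as a quadratic family}

A \emph{quadratic family} of side $k$ and dimension $n$ is a collection of symmetric matrices
\begin{gather}\label{e:family}
\F(i,j)=\A+\U\J_{ij}\Y^\top+\Y\J_{ij}\U^\top+\U\J_{ij}\G\J_{ij}\U^\top,\qquad 0\le i,j\le k,
\end{gather}
where $\U,\Y\in\bbR^{n\times2k}$, and $\A\in\bbR^{n\times n}$ and $\G\in\bbR^{2k\times2k}$ are symmetric. It is stored as $(\A,\U,\Y,\G)$. We call it \emph{bounded} if $\norm{\F(i,j)}\le1$ for all $0\le i,j\le k$.

\begin{lem}\label{lem:reduction}
From $\C_v$, $\W_v$ and $\lambda_v$ one can compute, in $\tO(NM^{\omega-1})$ operations, a bounded quadratic family of side $M$ and dimension $2M$ such that $\theta_\ell(\F(i,j))=\rho_\ell(i,j)$ for all $1\le i,j,\ell\le M$.
\end{lem}
\begin{proof}
We use the factorizations of \citet[Sec.~2.2]{Wang16}. The matrix inversion lemma gives
\begin{gather*}
\PP_v(i)=\HH\C_v(i)\left(N\lambda_v\W_v(i)+\C_v(i)^\top\HH\C_v(i)\right)^{-1}\C_v(i)^\top\HH .
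\end{gather*}
Let $\RR_v$ be upper triangular with $\RR_v^\top\RR_v=N\lambda_v\W_v+\C_v^\top\HH\C_v$, and put $\Z_v=\HH\C_v\RR_v^{-1}$. Cholesky factorization and triangular inversion both commute with taking leading blocks, so
\begin{gather}\label{e:Z}
\PP_v(i)=\Z_v\J_i\Z_v^\top .
\end{gather}
In particular $\norm{\Z_v}<1$. Factor $\Z_v=\Q_v\U_v$ by Lemma~\ref{lem:dense}(a). Then $\T(i,j)=\Q_1\hat\T(i,j)\Q_2^\top$, where $\hat\T(i,j)=\U_1\J_i\Z_1^\top\Z_2\J_j\U_2^\top$ is $M\times M$. Taking $\A=\0$, $\Y=\0$, $\U=\diag(\U_1,\U_2)$ and
\begin{gather*}
\G=\begin{bmatrix}\0&\Z_1^\top\Z_2\\ \Z_2^\top\Z_1&\0\end{bmatrix}
\qquad\text{gives}\qquad
\F(i,j)=\begin{bmatrix}\0&\hat\T(i,j)\\ \hat\T(i,j)^\top&\0\end{bmatrix}.
\end{gather*}
The eigenvalues of this matrix are $\pm\rho_1(i,j),\dots,\pm\rho_M(i,j)$, all in $[-1,1]$.
\end{proof}

Bounded quadratic families are closed under two operations.

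\emph{Restriction to a quadrant.} Let $k$ be even and $i_0,j_0\in\{0,k/2\}$. For $0\le i,j\le k/2$ we have $\J_{i_0+i,\,j_0+j}=\J_{i_0j_0}+\SS\J_{ij}\SS^\top$. Here $\J_{ij}$ is $k\times k$, and $\SS\in\bbR^{2k\times k}$ selects coordinates $i_0+1,\dots,i_0+k/2$ of the first block and $j_0+1,\dots,j_0+k/2$ of the second. Substituting in \eqref{e:family} shows that $\F(i_0+i,j_0+j)$ is the quadratic family of side $k/2$ with data
\begin{gather}\label{e:restrict}
\left(\F(i_0,j_0),\ \ \U\SS,\ \ (\Y+\U\J_{i_0j_0}\G)\SS,\ \ \SS^\top\G\SS\right).
\end{gather}

\emph{Compression.} If $\Q$ has orthonormal columns, then $\Q^\top\F(i,j)\Q$ is the quadratic family with data $(\Q^\top\A\Q,\Q^\top\U,\Q^\top\Y,\G)$. Moreover,
\begin{gather}\label{e:lowrank}
\F(i,j)=\A+\X\begin{bmatrix}\J_{ij}\G\J_{ij}&\J_{ij}\\ \J_{ij}&\0\end{bmatrix}\X^\top,\qquad \X=[\U,\Y]\in\bbR^{n\times4k}.
\end{gather}
One application of Lemma~\ref{lem:window} therefore serves all members of the family.

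\subsection{Recursive computation for all ranks}

Restriction halves the number of columns of $\X$. This alone does not allow the dimension to be reduced, since a matrix cannot be smaller than the number of eigenvalues wanted from it. Algorithm~\ref{alg:visit} therefore also halves the window of eigenvalues before compressing. A \emph{dyadic interval} of length $k$ is a set $\{mk+1,\dots,(m+1)k\}$ with $m$ an integer.

\begin{algorithm}[t]
\caption{$\mathtt{visit}(\F,k,I,s)$: eigenvalues of a quadratic family.}
\label{alg:visit}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}
\REQUIRE Bounded family $\F$ of side $k$ (a power of two), interval $I$ contained in a dyadic interval of length $k$, shift $s$. The tolerance $\eta$ is global.
\IF{$k=1$}
\STATE Report $\theta_{\ell-s}(\F(1,1))$ to accuracy $\eta$, where $I=\{\ell\}$.
\ELSE
\FOR{each quadrant that contains a requested pair of ranks}
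\STATE Compute the restriction $\F'=(\A',\U',\Y',\G')$ by \eqref{e:restrict}.
\FOR{each nonempty intersection $I'$ of $I$ with a dyadic interval of length $k/2$}
\STATE Obtain $(\Q,s')$ from Lemma~\ref{lem:window} applied to $\A'$, $\X=[\U',\Y']$ and the window $I'-s$.
\STATE Call $\mathtt{visit}(\Q^\top\F'\Q,\ k/2,\ I',\ s+s')$.
\ENDFOR
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\F_0$ be a bounded quadratic family of side $M$ and dimension between $M$ and $2M$. Let $L\le M$ and $\epsilon\in(0,1)$. A deterministic algorithm computes $\theta_\ell(\F_0(i,j))$ with error at most $\epsilon$
\begin{enumerate}
\item for all $1\le i,j\le M$ and all $\ell\le L$, in $\tO(M^\omega+M^2L)$ operations;
\item for all $(i,j)$ on a given path that is nondecreasing in both coordinates, and all $\ell\le M$, in $\tO(M^\omega)$ operations.
\end{enumerate}
In particular, for any kernels and any ordered landmarks, the top $L$ canonical correlations of NKCCA at all $M^2$ pairs of ranks can be computed from the landmark columns in $\tO(NM^{\omega-1}+M^2L)$ operations.
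\end{thm}

\begin{proof}
Pad both blocks of $\U$, $\Y$ and $\G$ with zeros so that the side becomes a power of two, $\bar M<2M$. Put $\eta=\epsilon/(1+\log_2\bar M)$ and call $\mathtt{visit}(\F_0,\bar M,\{1,\dots,L\},0)$, with $L=M$ in the second case. We analyze the recursion in three steps.

\textbf{Step I.} We bound the error. A call at depth $d$ has side $k=\bar M/2^d$. It is responsible for the pairs $(i_0+i,j_0+j)$ with $1\le i,j\le k$, for some corner $(i_0,j_0)$. We claim that its family $\F$ is bounded, that $I-s$ consists of valid eigenvalue indices of $\F$, and that
\begin{gather*}
\abs{\theta_\ell\left(\F_0(i_0+i,j_0+j)\right)-\theta_{\ell-s}\left(\F(i,j)\right)}\le d\eta
\qquad\text{for all }0\le i,j\le k\text{ and }\ell\in I .
\end{gather*}
This is clear at the root. Restriction is exact. The matrix $\A'$ is a member of a bounded family, so Lemma~\ref{lem:window} applies to it. By \eqref{e:lowrank}, compression changes the eigenvalues indexed by $I'-s$ by at most $\eta$ for every member of $\F'$, and renumbers them as $I'-s-s'$. It does not increase norms. The claim follows by induction. At a leaf, Lemma~\ref{lem:dense}(b) and Weyl's inequality add a further error of at most $\eta$, for a total of at most $\epsilon$.

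\textbf{Step II.} We bound the cost of one call. Except at the root, a family of side $k$ is produced by Lemma~\ref{lem:window} with $w=4k$ and a window of at most $k$ indices. Its dimension is therefore $\calO(k\log^2(2/\eta))$, regardless of the dimension of its parent. The root satisfies the same bound. A call performs at most four restrictions and eight compressions on matrices of this size, or one diagonalization if it is a leaf. It costs $\tO(k^\omega)$, not counting its descendants.

\textbf{Step III.} We count the calls. In the first case at most $(\bar M/k)^2\lceil L/k\rceil$ calls have side $k$. Since $2<\omega\le3$,
\begin{gather*}
(\bar M/k)^2\lceil L/k\rceil\,k^\omega\le\bar M^2k^{\omega-2}+\bar M^2Lk^{\omega-3}\le\bar M^\omega+\bar M^2L .
\end{gather*}
In the second case the path meets at most $2\bar M/k$ of the squares of side $k$. There are then at most $2(\bar M/k)^2$ calls of side $k$, and $2(\bar M/k)^2k^\omega\le2\bar M^\omega$. Summing over the $1+\log_2\bar M$ values of $k$ proves both bounds. The statement on NKCCA follows from Lemma~\ref{lem:reduction} and $M\le N$.
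\end{proof}

\paragraph{Remarks}
1. With $\omega=3$ and $L=M$ the total is $\calO(NM^2)+\tO(M^3)$. Once $N\ge M\,\mathrm{polylog}(M/\epsilon)$, all the numbers \eqref{e:table} cost $\calO(NM^2)$, the same order as solving the single model $(M,M)$.

2. The bound $M$ need not be chosen in advance. Drawing more landmarks and restarting each time $M$ doubles changes the cost bound by a constant factor.

3. Let $\B$ be any $M\times M$ matrix with $\norm\B\le1$. Taking $\A=\Y=\0$, $\U=\I$ and $\G=\left[\begin{smallmatrix}\0&\B\\ \B^\top&\0\end{smallmatrix}\right]$ gives the spectral norms of all $M^2$ leading submatrices of $\B$ in $\tO(M^\omega)$ operations, and all their singular values in $\tO(M^3)$. For $\B=\Z_1^\top\Z_2$ these are the correlations of ridge-regularized linear CCA on Nystr\"om features, so that variant of NKCCA is covered too.

\subsection{Out-of-sample mapping and validation}

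Ranks are chosen by the correlation of the projections on held-out data, which depends on the singular vectors. Writing all of these down would take order $M^4$ operations. We avoid this by expressing the validation statistics as derivatives of eigenvalues.

Suppose there are $N'$ validation pairs, with centering matrix $\HH'$. Let $\uu,\vv$ be the $\ell$-th pair of unit singular vectors of $\hat\T(i,j)$, so that $\balpha'=\Q_1\uu$. Let $\f,\g\in\bbR^{N'}$ be the centered validation projections of the two views, divided by $\sqrt{N'}$. Then $\norm\f^2$ and $\norm\g^2$ are the validation variances and $\f^\top\g$ is the covariance. There are matrices $\V_v,\V_v'\in\bbR^{N'\times M}$, independent of $(i,j,\ell)$, such that
\begin{gather}\label{e:projections}
\f=(\V_1+\V_1'\J_i\U_1^\top)\uu,\qquad \g=(\V_2+\V_2'\J_j\U_2^\top)\vv .
\end{gather}
Indeed, \eqref{e:Z} gives $N\lambda_v(\overline{\LL}_v(i)+N\lambda_v\I)^{-1}\Q_v=(\I-\PP_v(i))\Q_v=\Q_v(\I-\U_v\J_i\U_v^\top)$. So if $\K_v'\in\bbR^{N'\times N}$ holds the kernel values between validation and training points, the mapping \eqref{e:mapping} has
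\begin{gather*}
\V_v=\frac{1}{\lambda_v\sqrt{NN'}}\HH'\K_v'\HH\Q_v,\qquad \V_v'=-\V_v\U_v .
\end{gather*}
Forming $\V_v$ costs the same as applying one $M$-dimensional projection to the validation set. Often $\mathbf{k}(\x)$ is itself replaced by its Nystr\"om approximation. In that case \eqref{e:projections} holds with $\V_v=\0$ and $\V_v'=\sqrt{N/N'}\,\HH'\C_v'\RR_v^{-1}$, where $\C_v'$ consists of the $M$ landmark columns of $\K_v'$.

We need the following standard estimate for first-order perturbation.

\begin{lem}\label{lem:derivative}
Let $\A,\B$ be symmetric with $\norm\B\le1$. Suppose $\theta_\ell(\A)$ is simple, has unit eigenvector $\w$, and is at distance at least $r$ from the other eigenvalues. Then for $0<t\le r/4$,
\begin{gather*}
\abs{\theta_\ell(\A+t\B)-\theta_\ell(\A)-t\,\w^\top\B\w}\le2t^2/r .
\end{gather*}
\end{lem}
\begin{proof}
Let $\mu=\theta_\ell(\A+t\B)$, so that $\abs{\mu-\theta_\ell(\A)}\le t$. Write the singular matrix $\A+t\B-\mu\I$ in blocks according to $\w$ and $\w^\perp$. The block on $\w^\perp$ has an inverse of norm at most $1/(r-2t)\le2/r$, and the off-diagonal block has norm at most $t$. The scalar Schur complement must vanish. Hence the remaining entry, $\theta_\ell(\A)+t\w^\top\B\w-\mu$, has absolute value at most $2t^2/r$.
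\end{proof}

\begin{thm}\label{thm:validation}
Let $r,\epsilon\in(0,1)$ and $L\le M$. Put $\V=\diag(\V_1,\V_2)$, $\V'=\diag(\V_1',\V_2')$ and $\kappa=1+(\norm\V_F+\norm{\V'}_F)^2$. Given these matrices and the family of Lemma~\ref{lem:reduction}, in
\begin{gather*}
\calO(N'M^{\omega-1})+(M^\omega+M^2L)\,\mathrm{polylog}\frac{2M\kappa}{r\epsilon}
\end{gather*}
operations one can compute estimates of $\norm\f^2$, $\norm\g^2$ and $\f^\top\g$ for all $i,j\le M$ and $\ell\le L$. The errors are at most $\epsilon$ at every triple with
\begin{gather*}
\min\left\{\rho_{\ell-1}(i,j)-\rho_\ell(i,j),\ \rho_\ell(i,j)-\rho_{\ell+1}(i,j)\right\}\ge r,
\end{gather*}
where $\rho_0=\infty$ and $\rho_{M+1}=0$.
\end{thm}
\begin{proof}
Let $\bGamma(i,j)=\V+\V'\J_{ij}\U^\top$. Since $\norm\U\le1$, we have $\norm{\bGamma(i,j)}^2\le\kappa$. The vector $\w=[\uu;\vv]/\sqrt2$ is the $\ell$-th unit eigenvector of $\F(i,j)$, and $\bGamma(i,j)\w=[\f;\g]/\sqrt2$. Define
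\begin{gather*}
\B(i,j)=\frac1\kappa\,\bGamma(i,j)^\top\SS\,\bGamma(i,j)\qquad\text{for}\quad
\SS=\begin{bmatrix}\I&\0\\\0&\0\end{bmatrix},\ \begin{bmatrix}\0&\0\\\0&\I\end{bmatrix},\ \begin{bmatrix}\0&\I\\\I&\0\end{bmatrix}.
\end{gather*}
In the three cases, $\kappa\,\w^\top\B(i,j)\w$ equals $\norm\f^2/2$, $\norm\g^2/2$ and $\f^\top\g$.

Expanding the product shows that $\B$ is a bounded quadratic family with data
\begin{gather*}
\left(\V^\top\SS\V/\kappa,\ \ \U,\ \ \V^\top\SS\V'/\kappa,\ \ \V'^\top\SS\V'/\kappa\right),
\end{gather*}
which take $\calO(N'M^{\omega-1}+M^\omega)$ operations to form. It has the same $\U$ as $\F$, so $(\F+t\B)/2$ is a bounded quadratic family for $0\le t\le1$.

Set $t=r\epsilon/(8\kappa)$ and $\delta=t\epsilon/(8\kappa)$. Use Theorem~\ref{thm:main} to compute the top $L$ eigenvalues of every $\F(i,j)$ and every $\F(i,j)+t\B(i,j)$ to accuracy $\delta$, and multiply their differences by $\kappa/t$. At a triple satisfying the gap condition, $\rho_\ell(i,j)$ is at distance at least $r$ from all other eigenvalues of $\F(i,j)$, including the negative ones. By Lemma~\ref{lem:derivative}, the result is within $\kappa(2t/r+2\delta/t)=\epsilon/2$ of $\kappa\,\w^\top\B(i,j)\w$.
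\end{proof}

\paragraph{Remarks} Some gap is necessary, because a repeated singular value does not determine its projections. The cost depends on $r$ only through $\log(1/r)$, and the gaps can be checked from the output of Theorem~\ref{thm:main}. If both validation variances are at least $\nu\ge2\epsilon$, the validation correlation $\f^\top\g/(\norm\f\norm\g)$ is obtained with error $\calO(\epsilon/\nu)$. Prefix sums over $\ell$ then give the summed correlation of the first $L'$ pairs for every $L'\le L$. After a model has been selected, one SVD recovers its mapping.

\section{Related work}
\label{s:related}

The incremental approach to NKCCA is due to \citet{Wang16}, who adapted the Cholesky updates of \citet{Rudi15} for kernel ridge regression. In regression each rank requires a linear solve, and the nested factors provide it. KCCA leaves an eigenvalue problem at each pair of ranks. Later work computes ridge leverage scores efficiently, with an application to Wang's guarantee \citep{MuscoMusco17}, and builds Nystr\"om kernel PCA incrementally by rank-one updates \citep{HallgrenNorthrop18}. Our results apply to landmarks chosen by any such rule.

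Adding a landmark changes $\hat\T(i,j)$ by a matrix of rank one. The classical update of a spectral decomposition \citep{Bunch78}, accelerated by the fast multipole method \citep{GuEisenstat95}, then takes $\tO(M^2)$ operations. This gives the middle row of Table~\ref{t:cost}, the best earlier bounds we know for high accuracy. Dynamic algorithms for the characteristic polynomial also have at least quadratic update time \citep{FrandsenSankowski11}. Dynamic versions of the power method \citep{Brand19,AdilSaranurak24} can be faster per update, but they track only the largest eigenvalue and their cost is polynomial in $1/\epsilon$. For $L=M$, Theorem~\ref{thm:main} spends $\tO(M)$ operations per pair of ranks.

Several ingredients of our proof are established ideas. Recursing over updates that are known in advance, while shrinking the instance to the part they affect, is the offline technique of \citet{Eppstein94}; see \citet{SankowskiMucha10} for an algebraic use of look-ahead. Counting eigenvalues of a low-rank modification by the inertia of a Schur complement is classical \citep{ArbenzGolub88}. Keeping nearby modes and condensing the rest is the principle of component mode synthesis \citep{CraigBampton68}, and our geometric grouping of distant eigenvalues follows the multipole method \citep{GreengardRokhlin87}. Moment matching by block Krylov subspaces is treated by \citet{GolubMeurant10}, and \citet{Beckermann18} use such subspaces for low-rank updates of matrix functions. What we add is the uniform, index-preserving guarantee of Lemma~\ref{lem:window} and the joint recursion over both ranks and the spectrum. We have not found the resulting bounds in the literature, for KCCA or for the leading submatrices of a general matrix.

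\section{Examples}
\label{s:examples}

We give two synthetic constructions. Both use linear kernels and $\lambda_1=\lambda_2=1/N$. The inputs of view $v$ are the rows of a matrix $\bPhi_v\in\bbR^{N\times M}$ with $\1^\top\bPhi_v=\0$, and the $m$-th landmark is a fixed positive multiple of the $m$-th coordinate vector. Writing $\bPhi_v(i)$ for the first $i$ columns, we then have
\begin{gather}\label{e:linear}
\PP_v(i)=\bPhi_v(i)\left(\I+\bPhi_v(i)^\top\bPhi_v(i)\right)^{-1}\bPhi_v(i)^\top .
\end{gather}

\paragraph{Oscillating paths}
Since $\PP_v(i)$ increases with $i$, one might expect $\rho_1$ to increase too, and might search for ranks by bisection. In fact $\rho_1$ can fall to the order of its square and recover, any number of times.

\begin{prop}\label{prop:paths}
For every dataset, $\rho_1(i,j)\le\sqrt{\rho_1(i',j')}$ whenever $i\le i'$ and $j\le j'$. Conversely, let $r_1,\dots,r_m\in(0,1)$ satisfy $r_p<\frac12\sqrt{r_q}$ for all $p<q$. Then there is a dataset with $M=2m$ landmarks per view for which $\rho_1(2q-1,2q-1)=r_q$ for all $q$.
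\end{prop}
\begin{proof}
By \eqref{e:Z} and $\norm{\Z_v}<1$, we have $\rho_1(i,j)\le\norm{\J_i\Z_1^\top\Z_2\J_j}\le\norm{\J_{i'}\Z_1^\top\Z_2\J_{j'}}$. The square of the last norm is the spectral radius of $\PP_1(i')\PP_2(j')$, which is at most $\rho_1(i',j')$.

For the converse, choose $\gamma<1$ with $\gamma\ge\max_q r_q$ and $4r_p^2/\gamma\le r_q$ for all $p<q$. Choose $e_q\in(0,1]$ with $\gamma e_q(1+e_q^2)/2=r_q$. Let $\hat\Z_1$ and $\hat\Z_2$ be block diagonal, with $q$-th blocks
\begin{gather*}
(\gamma/4)^{1/4}\begin{bmatrix}1&1\\ e_q&-e_q\end{bmatrix}\qquad\text{and}\qquad
(\gamma/4)^{1/4}\begin{bmatrix}e_q&e_q\\ 1&-1\end{bmatrix}.
\end{gather*}
Both are invertible and have norm less than one. The matrix $\hat\Z_1\J_{2q-1}\hat\Z_1^\top\hat\Z_2\J_{2q-1}\hat\Z_2^\top$ is block diagonal. Its block $q$ has norm $r_q$, each block $p<q$ has norm $\gamma e_p^2\le4r_p^2/\gamma\le r_q$, and the later blocks vanish. So its norm is $r_q$.

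It remains to realize these matrices by data. Let $\hat\RR_v$ be upper triangular with $\hat\RR_v^{-\top}\hat\RR_v^{-1}=\I-\hat\Z_v^\top\hat\Z_v$, and put $\bPsi_v=\hat\Z_v\hat\RR_v$. Then $\I+\bPsi_v^\top\bPsi_v=\hat\RR_v^\top\hat\RR_v$. For small $t>0$ there is an $M\times M$ matrix $\B$ such that $\OO_0=[t\bPsi_1^{-1};t\bPsi_2^{-1};\B]$ satisfies $\OO_0^\top\OO_0=\I/2$. Set $\OO=[\OO_0;-\OO_0]$ and $\bPhi_v=\OO\bPsi_v$. Each $\bPhi_v$ is centered and contains the rows of $t\I$, which we take as landmarks. As $\OO^\top\OO=\I$, \eqref{e:linear} gives $\PP_v(i)=\OO\hat\Z_v\J_i\hat\Z_v^\top\OO^\top$, and the claim follows.
\end{proof}

\paragraph{Matrix products}
The term $M^2L$ in Theorem~\ref{thm:main} is the size of the output. The next result accounts for the other term. For $N=\calO(M)$ and $L=1$, an NKCCA algorithm of cost $\tO(M^c)$, $c\ge2$, would multiply $M\times M$ matrices with $0/1$ entries, over the integers, in $\tO(M^c)$ operations.

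\begin{prop}\label{prop:hard}
Let $\A,\B\in\{0,1\}^{n\times M}$ with $n\ge M$. In $\calO(nM)$ operations one can write down the landmark columns of a dataset with $N=\calO(n)$ and the following property. Given all $\rho_1(i,j)$ to a suitable accuracy $1/\mathrm{poly}(n)$, the product $\A^\top\B$ can be recovered exactly in $\tO(M^2)$ operations.
\end{prop}
\begin{proof}
Let $t=c_0/(n^2M^3)$ for a small absolute constant $c_0$, and put
\begin{gather*}
\bPsi_1=[\I;\ \0;\ t\1^\top;\ t^2\A],\qquad \bPsi_2=[\0;\ \I;\ t\1^\top;\ t\B],\qquad \bPhi_v=[\bPsi_v;-\bPsi_v]/\sqrt2 ,
\end{gather*}
where $\I$ and $\0$ are $M\times M$. The landmarks are the rows of $\I/\sqrt2$, so $\C_v=\bPhi_v/\sqrt2$. We have $\norm{\bPhi_v^\top\bPhi_v-\I}=\calO(t^2nM)$ and $\bPhi_1^\top\bPhi_2=t^2\bTheta$, where $\bTheta=\1\1^\top+t\A^\top\B$.

Let $\bTheta(i,j)$ be the leading $i\times j$ block of $\bTheta$; its norm is at most $2M$. All singular values of $\bPhi_v(i)(\I+\bPhi_v(i)^\top\bPhi_v(i))^{-1}$ equal $\frac12+\calO(t^2nM)$. Hence \eqref{e:linear} gives
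\begin{gather*}
4\rho_1(i,j)/t^2=\norm{\bTheta(i,j)}+\calO(t^2nM^2).
\end{gather*}
Let $S_{ij}$ be the sum of the entries in the leading $i\times j$ block of $\A^\top\B$. Apply Lemma~\ref{lem:derivative} to $\left[\begin{smallmatrix}\0&\bTheta(i,j)\\ \bTheta(i,j)^\top&\0\end{smallmatrix}\right]$. At $t=0$ its top eigenvalue is $\sqrt{ij}$, with gap at least $1$, and the perturbation has norm at most $tnM$. Therefore
\begin{gather*}
\norm{\bTheta(i,j)}=\sqrt{ij}+tS_{ij}/\sqrt{ij}+\calO(t^2n^2M^2).
\end{gather*}
A value of $\rho_1(i,j)$ accurate to $t^4$ thus determines the integer $S_{ij}$ with error $\calO(tn^2M^3)=\calO(c_0)<1/2$. After rounding, $(\A^\top\B)_{ij}=S_{ij}-S_{i-1,j}-S_{i,j-1}+S_{i-1,j-1}$, with $S_{i0}=S_{0j}=0$.
\end{proof}

\paragraph{Discussion}
Our bounds are asymptotic and assume exact arithmetic. We have not implemented the algorithm or analyzed its rounding errors. The logarithmic factors are substantial: with classical dense linear algebra, the dimension bound of Lemma~\ref{lem:window} alone contributes $\log^6(2/\eta)$. The algorithm also needs the order of the landmarks in advance, at least in batches of doubling size. This holds for uniform and ridge leverage score sampling, but not for a rule that picks each landmark from the current canonical directions. Finally, each choice of kernels and of $(\lambda_1,\lambda_2)$ requires a separate run.

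\section{Conclusions}
\label{s:conclusion}

Up to logarithmic factors, the canonical correlations of NKCCA at all pairs of ranks cost as much as one classical SVD, and so do the validation statistics of the isolated canonical pairs. For the top $L$ correlations, the cost $\tO(M^\omega+M^2L)$ consists of one matrix product and the size of the output.

Two questions remain. One is whether the factor $\log^2(2/\eta)$ in Lemma~\ref{lem:window} can be reduced, which matters for practical speed. The other is whether the bound $\tO(M^\omega)$ for a path survives when each landmark is revealed only after the previous correlations have been reported.

\appendix

\section{Proof of Lemma~\ref{lem:window}}
\label{s:proof}

\begin{proof}
Let $\tau=\eta/11$ and $p=\lceil\log_3(32/\tau)\rceil$, and write $\bDelta=\X\E\X^\top$.

\textbf{Step I.} We construct $\Q$. By Lemma~\ref{lem:dense}(b), after an orthogonal change of basis $\A$ is within $\tau$ of $\diag(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n$. We work in this basis. Call an index $m$ \emph{upper} if $m<a-w$, \emph{lower} if $m>b+w$, and \emph{near} otherwise. Upper and lower indices are called \emph{far}. Put $z_+=d_{a-w}$ if there are upper indices, and $z_+=\infty$ otherwise. Put $z_-=d_{b+w}$ if there are lower indices, and $z_-=-\infty$ otherwise. Add $4\tau$ to each upper $d_m$, subtract $4\tau$ from each lower $d_m$, and call the resulting diagonal matrix $\D$. Then $\norm{\A-\D}\le5\tau$ and $\norm\D\le2$.

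For $h=4\tau,8\tau,16\tau,\dots$, let the upper indices with $d_m-z_+\in[h,2h)$ form one \emph{bin}, and the lower indices with $z_--d_m\in[h,2h)$ another. Every far index lies in a bin. Nonempty bins have $h\le4$, so there are $\calO(\log(2/\eta))$ of them.

For a bin $B$, let $\D_B$ be its diagonal block of $\D$ and $\X_B$ its rows of $\X$. Choose a subspace $\mathcal K_B\subseteq\bbR^B$ of dimension $\min\{\abs B,pw\}$ that contains the columns of
\begin{gather*}
[\X_B,\ \D_B\X_B,\ \dots,\ \D_B^{p-1}\X_B].
\end{gather*}
Let the columns of $\Q$ be the near coordinate vectors together with orthonormal bases of all the $\mathcal K_B$. Let $s$ be the sum of $\abs B-\dim\mathcal K_B$ over the upper bins. There are at most $b-a+1+2w$ near indices, which gives the bound on $n'$. The cost bound follows from Lemma~\ref{lem:dense}. The range of $\Q$ contains that of $\X$.

\textbf{Step II.} We decouple the discarded directions. Let $\bPi=\Q\Q^\top$ and
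\begin{gather*}
\hat\D=\bPi\D\bPi+(\I-\bPi)\D(\I-\bPi).
\end{gather*}
This matrix agrees with $\D$ on the near coordinates and has one further diagonal block $\hat\D_B$ for each bin. The spectrum of $\hat\D_B$ lies in the convex hull of that of $\D_B$. Since the columns of $\D_B^q\X_B$ lie in $\mathcal K_B$ for $q<p$, induction on $q$ gives
\begin{gather}\label{e:moments}
\hat\D_B^q\X_B=\D_B^q\X_B\qquad(0\le q<p).
\end{gather}
When $z_+$ is finite it is the $(a-w)$-th eigenvalue of both $\D$ and $\hat\D$, and when $z_-$ is finite it is the $(b+w)$-th. As $\bDelta$ has rank at most $w$, interlacing gives
\begin{gather}\label{e:interlace}
\theta_\ell(\D+\bDelta),\ \theta_\ell(\hat\D+\bDelta)\in[z_-,z_+]\qquad(a\le\ell\le b).
\end{gather}
Because $\bPi\X=\X$, the matrix $\hat\D+\bDelta$ is the direct sum of $\Q^\top(\D+\bDelta)\Q$ and the compression of $\D$ to the kernel of $\bPi$. The second summand has $s$ eigenvalues strictly above $z_+$, and its other eigenvalues are strictly below $z_-$. By \eqref{e:interlace}, for $a\le\ell\le b$ we have $1\le\ell-s\le n'$ and
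\begin{gather}\label{e:shift}
\theta_\ell(\hat\D+\bDelta)=\theta_{\ell-s}\left(\Q^\top(\D+\bDelta)\Q\right).
\end{gather}

\textbf{Step III.} We compare resolvents. Fix a real $z$ with $z_-\le z$ and $z+\tau\le z_+$. We claim that for each bin there is a polynomial $\pi$ of degree less than $p$ such that
\begin{gather}\label{e:sandwich}
\frac1{x-z}\le\pi(x)\le\frac1{x-z-\tau}
\end{gather}
on the interval that defines the bin. For an upper bin this interval has midpoint $c=z_++3h/2$ and radius $h/2$. Put $g=c-z\ge3h/2$ and $u=(c-x)/g$. Then $\abs u\le h/(2g)\le1/3$ and $x-z=g(1-u)\in[2g/3,4g/3]$. Using $h\le4$ and the choice of $p$,
\begin{gather*}
\abs{\frac1{x-z}-\frac1g\sum_{q=0}^{p-1}u^q}=\frac{\abs u^p}{x-z}\le3^{1-p}\cdot\frac h{2g}\cdot\frac3{2g}\le\frac{9\tau}{32g^2},
\qquad
\frac1{x-z-\tau}-\frac1{x-z}\ge\frac{\tau}{(x-z)^2}\ge\frac{9\tau}{16g^2}.
\end{gather*}
So $\pi(x)=g^{-1}\sum_{q<p}u^q+9\tau/(32g^2)$ satisfies \eqref{e:sandwich}. For a lower bin, apply the same argument with $(-x,-z-\tau,-z_-)$ in place of $(x,z,z_+)$ and negate the polynomial.

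Now let $(\D',\D'')$ be either $(\D,\hat\D)$ or $(\hat\D,\D)$. By \eqref{e:moments} and \eqref{e:sandwich},
\begin{gather*}
\X_B^\top(\D_B'-z\I)^{-1}\X_B\preceq\X_B^\top\pi(\D_B')\X_B=\X_B^\top\pi(\D_B'')\X_B\preceq\X_B^\top(\D_B''-(z+\tau)\I)^{-1}\X_B .
\end{gather*}
Use subscripts $\mathrm f$ and $\mathrm n$ for the far and near coordinates, and put $\bPsi(\D',z)=\X_{\mathrm f}^\top(\D_{\mathrm f}'-z\I)^{-1}\X_{\mathrm f}$. Summing over the bins gives
\begin{gather}\label{e:order}
\bPsi(\D',z)\preceq\bPsi(\D'',z+\tau).
\end{gather}

\textbf{Step IV.} We count eigenvalues. Since $\Q$ and $s$ do not depend on $\E$, by continuity we may assume that $\E$ is invertible. Let $n_+(\cdot)$ be the number of strictly positive eigenvalues. Recall that $n_+$ of a symmetric matrix is the sum of $n_+$ of an invertible principal block and $n_+$ of its Schur complement. Apply this to
\begin{gather*}
\begin{bmatrix}\D_{\mathrm f}'-z\I&\0&\X_{\mathrm f}\\ \0&\D_{\mathrm n}-z\I&\X_{\mathrm n}\\ \X_{\mathrm f}^\top&\X_{\mathrm n}^\top&-\E^{-1}\end{bmatrix},
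\end{gather*}
once with the last diagonal block and once with the first. If $m_+$ is the number of upper indices, then for every real $z\in[z_-,z_+]$,
\begin{gather*}
n_+(-\E^{-1})+n_+(\D'+\bDelta-z\I)=m_++n_+\left(\begin{bmatrix}\D_{\mathrm n}-z\I&\X_{\mathrm n}\\ \X_{\mathrm n}^\top&-\E^{-1}-\bPsi(\D',z)\end{bmatrix}\right).
\end{gather*}
By \eqref{e:order}, replacing $(\D',z)$ with $(\D'',z+\tau)$ can only decrease the last matrix in the semidefinite order. Hence
\begin{gather}\label{e:count}
n_+(\D''+\bDelta-(z+\tau)\I)\le n_+(\D'+\bDelta-z\I)\qquad\text{whenever }z,\,z+\tau\in[z_-,z_+].
\end{gather}
Suppose that $\theta_\ell(\D''+\bDelta)>\theta_\ell(\D'+\bDelta)+\tau$ for some $a\le\ell\le b$, and take $z=\theta_\ell(\D'+\bDelta)$. By \eqref{e:interlace}, both $z$ and $z+\tau$ lie in $[z_-,z_+]$. The left side of \eqref{e:count} is then at least $\ell$ and the right side at most $\ell-1$, a contradiction. Both orders of $(\D',\D'')$ are allowed, so
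\begin{gather*}
\abs{\theta_\ell(\D+\bDelta)-\theta_\ell(\hat\D+\bDelta)}\le\tau\qquad(a\le\ell\le b).
\end{gather*}
Combine this with \eqref{e:shift}, and replace $\D$ by $\A$ in both the full and the compressed matrix. By Weyl's inequality each replacement moves the eigenvalue by at most $5\tau$. The total error is at most $11\tau=\eta$.
\end{proof}

\end{document}
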